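\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\BT}{\mathrm{bt}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\scrE}{\mathscr{E}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Balanced Truncation with Gramians Approximated from Below:\\
Worst-Case Error and the Exponent $3/4$}
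\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation of a large system is carried out with low-rank approximations of its two
Gramians, which usually lie below the exact Gramians in the semidefinite order. Zhang and Li bounded
the resulting change in the reduced transfer function by a multiple of $\epsilon^{1/4}$, where
$\epsilon$ is the error in the Gramians. Their bound and its hypothesis involve the norm of the
state matrix, and so both deteriorate under mesh refinement. We ask when one tolerance $\epsilon$
can serve all meshes, and what accuracy it then delivers. We assume bounds only on the norms of the
Gramians, on the reciprocal of the gap between retained and discarded Hankel singular values, and on
the state matrix of the exact reduced model and its resolvent. For small $\epsilon$, and up to
factors that depend on these bounds, we determine for each system the tolerance at which
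approximations from below can produce an unstable model, and the worst $\cH_\infty$ error at smaller
tolerances. A dichotomy follows for families of systems with common bounds. If the Hankel norm of
$sH(s)$, where $H$ is the transfer function, is unbounded over the family, then no tolerance
guarantees stability. If it is bounded, then the error is uniformly $O(\epsilon^{3/4})$, however
large the coefficient matrices are. The exponent $3/4$ is best possible, even for approximations
obtained by dropping small eigenvalues.

\bigskip
\noindent
{\bf Keywords:} model reduction, balanced truncation, low-rank Gramian, semidefinite order,
Hankel norm, mesh independence, sharp error bound

\smallskip
\noindent
{\bf Mathematics Subject Classification} 93B11, 93A15, 65F45, 65F35
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}
Many large dynamic systems arise from discretizing partial differential or delay equations, and
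model reduction replaces them by small systems with similar input-output behavior. We consider a
stable, controllable and observable system
\begin{equation}\label{eq:sys}
x'(t)=Ax(t)+Bu(t),\qquad y(t)=C^{\T}x(t),
\end{equation}
with $A\in\bbR^{n\times n}$, $B\in\bbR^{n\times m}$, $C\in\bbR^{n\times p}$, and transfer function
$H(s)=C^{\T}(sI-A)^{-1}B$. Balanced truncation \cite{anto,moor} builds a reduced model of order $r$,
with transfer function $H_{\BT}$, from the controllability and observability Gramians $P$ and $Q$.
For large $n$ one has only approximations $\wtd P$ and $\wtd Q$, and they lead to a different
transfer function $\wtd H_{\BT}$. Approximations computed by the low-rank ADI and Smith iterations
\cite{liwh,penz}, or by dropping small eigenvalues, satisfy
\begin{equation}\label{eq:adm}
0\preceq\wtd P\preceq P,\quad 0\preceq\wtd Q\preceq Q,\qquad
\|P-\wtd P\|\le\epsilon,\quad \|Q-\wtd Q\|\le\epsilon
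\end{equation}
for some tolerance $\epsilon$.

Gugercin, Sorensen, and Antoulas \cite{gusa} compared $\wtd H_{\BT}$ with $H_{\BT}$ to first order
in the perturbation of the projection matrices. Zhang and Li \cite{zhli} started from
\eqref{eq:adm} and, given a gap in the Hankel singular values, bounded the Hankel and $\cH_2$-norms
of $\wtd H_{\BT}-H_{\BT}$ by multiples of $\epsilon^{1/4}$. Their constants contain $\|A\|$, $\|B\|$,
and $\|C\|$, and their hypothesis requires $\|A\|\sqrt\epsilon$ to be small. For infinite-dimensional
systems, convergence of particular schemes was proved by Singler \cite{sing} and by Guiver and Opmeer
\cite{guop}. Closest to our topic is a theorem of Reis \cite[Theorem~3.1]{reis}. It gives
convergence of ADI-based balanced truncation, without a rate, when $B$ and $C$ are bounded and all
reachable states lie in the domain of $A$; the latter amounts to boundedness of $AP^{1/2}$.
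Padovan \cite{pado} bounded the change in the projection subspaces, in norms defined by a Gramian,
when the other Gramian is compressed to a subspace.

For one fixed system with a gap, $\wtd H_{\BT}-H_{\BT}$ is of order $\epsilon$, because isolated
invariant subspaces depend smoothly on the matrix. This says nothing about a sequence of
discretizations, along which $\|A\|\to\infty$. We therefore ask:
\begin{quote}
When does \eqref{eq:adm}, with one tolerance for all discretizations, guarantee a stable reduced
model, and how accurate is that model?
\end{quote}
To our knowledge, neither necessary conditions nor sharp rates have been given. Our answer
involves the number
\begin{equation}\label{eq:L}
L:=\|Q^{1/2}AP^{1/2}\|,
\end{equation}
which is the Hankel norm of $sH(s)$. Throughout, a number $M$ bounds the norms of the Gramians, the
reciprocal of the gap, and the state matrix of the \emph{exact reduced} model and its resolvent; see
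\eqref{eq:setup}. With constants and smallness thresholds that depend on $M$ alone, we prove the
following.
\begin{enumerate}
\item For each system and small $\epsilon$, one explicit matrix norm decides, up to a constant
factor, whether \eqref{eq:adm} permits an unstable reduced model. When that norm is small, the worst
$\cH_\infty$ error is within a constant factor of an explicit expression (Theorem~\ref{thm:two}).

\item If $L\epsilon$ is small, then the reduced model is stable and
$\|\wtd H_{\BT}-H_{\BT}\|_{\cH_\infty}$ is at most a constant times
$L^{1/2}\epsilon^{3/4}+L\epsilon$ (Theorem~\ref{thm:L}).

\item For a family with a common $M$, stability at some fixed tolerance, uniform convergence, and
uniform convergence at the rate $\epsilon^{3/4}$ are each equivalent to $\sup L<\infty$. The rate is
linear exactly when $\|B\|$ and $\|C\|$ are bounded as well (Theorem~\ref{thm:family}).
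\end{enumerate}
The order relations in \eqref{eq:adm} are essential: if approximations from above are allowed, a
fixed tolerance can guarantee stability only when $\sup\|A\|<\infty$ (Theorem~\ref{thm:above}).

Section~\ref{sec:BT} recalls balanced truncation and fixes the setup, and Section~\ref{sec:aBT}
defines the worst-case error. The main results are proved in Section~\ref{sec:main}.
Section~\ref{sec:sharp} shows that they are sharp and applies them to a delay system, where the
exponent is exactly $3/4$, and to a boundary controlled heat equation, where no fixed tolerance
works. Section~\ref{sec:concl} concludes. The calculations for the two applications are in the
appendices.

\bigskip
\noindent
{\bf Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm, $\cR(X)$ is the column space of $X$, $e_1$ is the
first coordinate vector, and $\iota=\sqrt{-1}$. We write $X\preceq Y$ if $Y-X$ is positive
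semidefinite. A matrix is stable if its eigenvalues have negative real parts. For a stable system,
$\|H\|_{\cH_\infty}=\sup_{\re s\ge0}\|H(s)\|$, and the Hankel norm $\|H\|_{\rm H}$ is the largest
Hankel singular value. We write $a\lesssim b$ if $a\le cb$ with $c$ depending on $M$ alone,
$a\asymp b$ if $a\lesssim b\lesssim a$, and $X=O(b)$ if $\|X\|\lesssim b$. In the proofs, ``small''
and ``large'' refer to thresholds that depend on $M$ alone. In particular, these constants do not
depend on $n$, $m$, $p$, or $r$.

\section{Review of balanced truncation}\label{sec:BT}
The Gramians are the positive definite solutions of
\begin{equation}\label{eq:lyap}
AP+PA^{\T}+BB^{\T}=0,\qquad A^{\T}Q+QA+CC^{\T}=0,
\end{equation}
and the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues
of $PQ$. Fix $1\le r<n$ with $\delta:=\sigma_r-\sigma_{r+1}>0$, and let
$\Sigma_1=\diag(\sigma_1,\dots,\sigma_r)$ and $\Sigma_2=\diag(\sigma_{r+1},\dots,\sigma_n)$.
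Balancing \cite{anto} provides $X_1,Y_1\in\bbR^{n\times r}$ and $X_2,Y_2\in\bbR^{n\times(n-r)}$ with
\begin{equation}\label{eq:bal}
[Y_1,Y_2]^{\T}[X_1,X_2]=I,\qquad P=\sum_{i=1}^2X_i\Sigma_iX_i^{\T},\qquad
Q=\sum_{i=1}^2Y_i\Sigma_iY_i^{\T}.
\end{equation}
The reduced model is given by $\what A_{11}=Y_1^{\T}AX_1$, $\what B_1=Y_1^{\T}B$,
$\what C_1=X_1^{\T}C$, and
\[
H_{\BT}(s)=\what C_1^{\T}G(s)\what B_1,\qquad G(s):=(sI-\what A_{11})^{-1}.
\]
The matrix $\what A_{11}$ is stable \cite{pesi}, both Gramians of the reduced model equal
$\Sigma_1$, and \cite{enns,glov}
\begin{equation}\label{eq:tail}
\|H-H_{\BT}\|_{\cH_\infty}\le2\sum_{j>r}\sigma_j .
\end{equation}

Let $\Pi:=I-X_1Y_1^{\T}=X_2Y_2^{\T}$ be the projector onto the discarded states. By \eqref{eq:bal},
\begin{equation}\label{eq:Pi}
\begin{gathered}
PY_1=X_1\Sigma_1,\qquad QX_1=Y_1\Sigma_1,\qquad \|Q^{1/2}\Pi P^{1/2}\|=\sigma_{r+1},\\
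\Pi P=P\Pi^{\T}=\Pi P\Pi^{\T}\preceq P,\qquad Q\Pi=\Pi^{\T}Q=\Pi^{\T}Q\Pi\preceq Q.
\end{gathered}
\end{equation}
By \emph{duality} we mean passing to $(A^{\T},C,B)$, which exchanges $P$ with $Q$, $X_i$ with $Y_i$,
and $\Pi$ with $\Pi^{\T}$.

The strictly proper part of $sH(s)=C^{\T}B+C^{\T}A(sI-A)^{-1}B$ has the Gramians $P$ and $A^{\T}QA$.
Hence $L$ in \eqref{eq:L} is its Hankel norm. It is independent of the realization, and
\begin{equation}\label{eq:rolloff}
L\le\sup_{\omega\in\bbR}|\omega|\,\|H(\iota\omega)\|.
\end{equation}

The following is assumed from now on.
\begin{equation}\label{eq:setup}
\framebox{\parbox{11.5cm}{{\bf Setup.} The tolerance satisfies $0<\epsilon\le1$, and $M\ge1$ is an
upper bound for each of
\[
\|P\|,\qquad\|Q\|,\qquad\delta^{-1},\qquad\|\what A_{11}\|,\qquad\|G\|_{\cH_\infty}.
\]}}
\end{equation}
Every system with $\delta>0$ has such an $M$. A sequence of systems has a common $M$ if, for
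instance, the Gramians stay bounded, the gap stays away from $0$, and the matrices $\what A_{11}$
converge to a stable matrix.

\begin{lemma}\label{lm:basic}
The following statements hold.
\begin{enumerate}
\item[\rm(a)] $M^{-1}\le\sigma_r\le\sigma_1\le M$, and $X_1$, $Y_1$, $\Pi$, $P^{-1/2}X_1$,
$Q^{-1/2}Y_1$ are $O(1)$.
\item[\rm(b)] $\|G(s)\|\lesssim(1+|s|)^{-1}$ for $\re s\ge0$.
\item[\rm(c)] $\|\what B_1\|\asymp1$ and $\|\what C_1\|\asymp1$.
\item[\rm(d)] $L\gtrsim1$ and $\|Q^{1/2}\Pi A\Pi P^{1/2}\|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from $\delta\le\sigma_r$, $\sigma_1^2\le\|P\|\|Q\|$,
$\sigma_rX_1X_1^{\T}\preceq P$, and duality. Item (b) follows from $sG(s)=I+\what A_{11}G(s)$.

For (c), use $\what A_{11}^{\T}\Sigma_1+\Sigma_1\what A_{11}=-\what C_1\what C_1^{\T}$, which gives
$\|\what C_1\|^2\le2M^2$. If $\what A_{11}v=\lambda v$ with $\|v\|=1$, then $|\re\lambda|\ge1/M$
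because $\|G\|_{\cH_\infty}\le M$. Therefore
$\|\what C_1^{\T}v\|^2\ge2|\re\lambda|\sigma_r\ge2/M^2$. The claim on $\what B_1$ is dual.

For (d), write $\what A_{11}=(Q^{-1/2}Y_1)^{\T}(Q^{1/2}AP^{1/2})(P^{-1/2}X_1)$. Then
$L\gtrsim\|\what A_{11}\|\ge1/M$. By \eqref{eq:Pi}, the projectors $Q^{1/2}\Pi Q^{-1/2}$ and
$P^{-1/2}\Pi P^{1/2}$ are symmetric, so they have norm $1$. This gives the last inequality.
\end{proof}

\section{Approximate balanced truncation}\label{sec:aBT}
We call a pair $(\wtd P,\wtd Q)$ \emph{admissible} if it satisfies \eqref{eq:adm}. Let
$\wtd\sigma_1^2\ge\dots\ge\wtd\sigma_n^2$ be the eigenvalues of $\wtd P\wtd Q$. Given factors
$\wtd P=\wtd S\wtd S^{\T}$ and $\wtd Q=\wtd R\wtd R^{\T}$, one computes the $r$ leading singular
values $\wtd\Sigma_1=\diag(\wtd\sigma_1,\dots,\wtd\sigma_r)$ of $\wtd S^{\T}\wtd R$, with left and
right singular vector matrices $\wtd U_1$ and $\wtd V_1$. The matrices $\check X=\wtd S\wtd U_1$ and
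$\check Y=\wtd R\wtd V_1$ satisfy
\begin{equation}\label{eq:check}
\wtd P\check Y=\check X\wtd\Sigma_1,\qquad \wtd Q\check X=\check Y\wtd\Sigma_1,\qquad
\check Y^{\T}\check X=\wtd\Sigma_1,\qquad \|\check X\|,\ \|\check Y\|\le\sqrt M.
\end{equation}
If $\wtd\sigma_r>\wtd\sigma_{r+1}$, then $\cR(\check X)$ and $\cR(\check Y)$ are the invariant
subspaces of $\wtd P\wtd Q$ and $\wtd Q\wtd P$ for the $r$ largest eigenvalues. We call them the
\emph{trial} and \emph{test} spaces. The reduced model is the projection of \eqref{eq:sys} defined by
these two spaces, and the choice of bases is immaterial (see \cite[Theorem~2.1]{zhli}). For any basis
matrices $\wtd X_1$ and $\wtd Y_1$, and $J=\wtd Y_1^{\T}\wtd X_1$, its state matrix (up to similarity)
and transfer function are
\begin{equation}\label{eq:rom}
\wtd A_{11}=J^{-1}\wtd Y_1^{\T}A\wtd X_1,\qquad
\wtd H_{\BT}(s)=C^{\T}\wtd X_1\big(sJ-\wtd Y_1^{\T}A\wtd X_1\big)^{-1}\wtd Y_1^{\T}B.
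\end{equation}

A tolerance $\epsilon$ is \emph{safe} if every admissible pair has $\wtd\sigma_r>\wtd\sigma_{r+1}$
and a stable $\wtd A_{11}$. With $H_{\df}:=\wtd H_{\BT}-H_{\BT}$, the \emph{worst-case error} is
\[
\scrE(\epsilon):=\sup\big\{\|H_{\df}\|_{\cH_\infty}\,:\,(\wtd P,\wtd Q)\ \text{admissible}\big\}
\]
if $\epsilon$ is safe, and $\scrE(\epsilon):=\infty$ otherwise.

The error $P-\wtd P$ lies below both $P$ and $\epsilon I$. We combine the two constraints by means of
the parallel sum $(P^{-1}+\epsilon^{-1}I)^{-1}$ of Anderson and Duffin \cite{andu}, and define
\begin{equation}\label{eq:SR}
S_\epsilon:=\sqrt\epsilon\,\big(P^{-1}+\epsilon^{-1}I\big)^{-1/2},\qquad
R_\epsilon:=\sqrt\epsilon\,\big(Q^{-1}+\epsilon^{-1}I\big)^{-1/2}.
\end{equation}
An eigenvalue $\lambda$ of $P$ corresponds to the eigenvalue
$\epsilon\sqrt{\lambda/(\lambda+\epsilon)}$ of $S_\epsilon$. Hence
\begin{subequations}
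\begin{gather}
\|S_\epsilon\|,\ \|R_\epsilon\|\le\epsilon,\qquad
\|S_\epsilon^{-1}P^{1/2}\|,\ \|R_\epsilon^{-1}Q^{1/2}\|\le\sqrt{2M}/\epsilon, \label{eq:W1}\\
\|P^{-1/2}S_\epsilon\|,\ \|Q^{-1/2}R_\epsilon\|\le\sqrt\epsilon. \label{eq:W2}
\end{gather}
\end{subequations}
We will describe $\scrE(\epsilon)$ in terms of
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi_a:=\|R_\epsilon\Pi A\Pi S_\epsilon\|,\quad \phi_b:=\|R_\epsilon\Pi B\|,\quad
\phi_c:=\|C^{\T}\Pi S_\epsilon\|,\quad \phi_0:=\|R_\epsilon\Pi S_\epsilon\|,\\
\Phi:=\phi_a+\phi_b+\phi_c+\phi_0 .
\end{gathered}
\end{equation}

\section{Worst-case quality of the reduced model}\label{sec:main}
We first find which trial and test spaces an admissible pair can have. We then estimate the
coefficient matrices of the reduced model, and finally its transfer function.

\subsection{Attainable subspaces}
For $Z,W\in\bbR^{n\times r}$, let
\begin{equation}\label{eq:bases}
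\wtd X_1=X_1+\Delta X,\quad \wtd Y_1=Y_1+\Delta Y,\qquad
\Delta X=\Pi S_\epsilon Z,\quad \Delta Y=\Pi^{\T}R_\epsilon W.
\end{equation}
Then $J=\wtd Y_1^{\T}\wtd X_1=I+W^{\T}R_\epsilon\Pi S_\epsilon Z$. The next theorem places the
attainable pairs $(Z,W)$ between two balls whose radii do not depend on $\epsilon$.

\begin{theorem}\label{thm:spaces}
There are positive constants $\epsilon_0$ and $\theta\le1\le\Theta$, depending on $M$ alone, such
that the following statements hold for $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[\rm(a)] Every admissible pair has $\wtd\sigma_r>\wtd\sigma_{r+1}$, and its trial and test
spaces have bases \eqref{eq:bases} with $\|Z\|,\|W\|\le\Theta$.
\item[\rm(b)] If $\|Z\|,\|W\|\le\theta$, then \eqref{eq:bases} are bases of the trial and test spaces
of some admissible pair.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), pass from $PQ$ to $\wtd PQ$ and then to $\wtd P\wtd Q$. Weyl's inequalities, applied to
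$Q^{1/2}(\cdot)Q^{1/2}$ and to $\wtd P^{1/2}(\cdot)\wtd P^{1/2}$, give
\begin{equation}\label{eq:weyl}
\sigma_j^2-2M\epsilon\le\wtd\sigma_j^2\le\sigma_j^2 .
\end{equation}
So $\wtd\sigma_r\ge\sigma_{r+1}+\delta/2>\wtd\sigma_{r+1}$ for small $\epsilon$. With
$\Delta P=P-\wtd P$, we get from \eqref{eq:Pi} and \eqref{eq:check}
\begin{equation}\label{eq:res}
\Pi\check X\wtd\Sigma_1=\Pi\big(P\Pi^{\T}\check Y-\Delta P\,\check Y\big).
\end{equation}
We couple this with its dual, as in the proof of Wedin's $\sin\Theta$ theorem \cite{wedi}. Let
$\alpha=\|Q^{1/2}\Pi\check X\|$ and $\beta=\|P^{1/2}\Pi^{\T}\check Y\|$. Multiplying \eqref{eq:res}
by $Q^{1/2}$, and its dual by $P^{1/2}$, yields
\[
\wtd\sigma_r\alpha\le\sigma_{r+1}\beta+M\epsilon,\qquad
\wtd\sigma_r\beta\le\sigma_{r+1}\alpha+M\epsilon.
\]
Hence $\alpha+\beta\le4M\epsilon/\delta$, and
$\|S_\epsilon^{-1}P\Pi^{\T}\check Y\|\le\sqrt{2M}\,\beta/\epsilon\lesssim1$ by \eqref{eq:W1}.
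Next, $0\preceq\Delta P\preceq P$ implies $\Delta P\,P^{-1}\Delta P\preceq\Delta P$, and therefore
\[
\Delta P\,S_\epsilon^{-2}\Delta P
=\epsilon^{-1}\Delta P\,P^{-1}\Delta P+\epsilon^{-2}(\Delta P)^2\preceq2I.
\]
Thus $\|S_\epsilon^{-1}\Delta P\|\le\sqrt2$, and \eqref{eq:res} becomes
$\Pi\check X=\Pi S_\epsilon\check Z$ with $\check Z=O(1)$. In particular,
\[
(\check Y^{\T}X_1)(Y_1^{\T}\check X)=\wtd\Sigma_1-\check Y^{\T}\Pi\check X=\wtd\Sigma_1+O(\epsilon).
\]
Since $\check Y^{\T}X_1=O(1)$, the matrix $Y_1^{\T}\check X$ has an inverse that is $O(1)$ when
$\epsilon$ is small. Now $\wtd X_1=\check X(Y_1^{\T}\check X)^{-1}$ has the form \eqref{eq:bases} with
$Z=\check Z(Y_1^{\T}\check X)^{-1}=O(1)$. The test space is treated by duality.

For (b), let $\theta\in(0,1]$ be chosen below; the implied constants do not depend on it. We have
$\Delta X,\Delta Y=O(\theta\epsilon)$, so $\|J^{-1}\|\le2$ for small $\epsilon$. By \eqref{eq:W1} and
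Lemma~\ref{lm:basic}(a),
\[
S_\epsilon^{-1}X_1=O(1/\epsilon),\qquad
S_\epsilon^{-1}\Delta X=Z-S_\epsilon^{-1}X_1Y_1^{\T}S_\epsilon Z=O(\theta),\qquad
S_\epsilon^{-1}P\,\Delta Y=O(\theta).
\]
Define
\begin{equation}\label{eq:N}
\begin{gathered}
N_0:=P\wtd Y_1-\wtd X_1\Sigma_1=P\,\Delta Y-\Delta X\,\Sigma_1,\\
D:=J^{-1}\big(\theta\epsilon I-\wtd Y_1^{\T}N_0\big),\qquad N:=N_0+\wtd X_1D,\qquad
\wtd P:=P-\frac{NN^{\T}}{\theta\epsilon}.
\end{gathered}
\end{equation}
The last formula is a block form of the symmetric rank-one secant update \cite{nowr}. The preceding
estimates give, in turn, $S_\epsilon^{-1}N_0=O(\theta)$, $N_0=O(\theta\epsilon)$,
$D=O(\theta\epsilon)$, and $\|S_\epsilon^{-1}N\|\le c\,\theta$ for some $c=c(M)\ge1$. Take
$\theta=c^{-2}$. Then
\[
0\preceq\frac{NN^{\T}}{\theta\epsilon}\preceq\frac{S_\epsilon^2}{\epsilon}
=\big(P^{-1}+\epsilon^{-1}I\big)^{-1}.
\]
The right side lies below $P$ and below $\epsilon I$. So $\wtd P$ and the dually constructed $\wtd Q$
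form an admissible pair. Since $\wtd Y_1^{\T}N=\theta\epsilon I$, we have
\begin{equation}\label{eq:inv}
\wtd P\wtd Y_1=P\wtd Y_1-N=\wtd X_1(\Sigma_1-D),\qquad \wtd Q\wtd X_1=\wtd Y_1(\Sigma_1-D'),
\end{equation}
where $D'$ is the dual of $D$. For small $\epsilon$, $\|D\|,\|D'\|\le\delta/2$. Then $\cR(\wtd X_1)$
is an $r$-dimensional invariant subspace of $\wtd P\wtd Q$, and the eigenvalues on it, being those of
$(\Sigma_1-D)(\Sigma_1-D')$, have modulus at least
\begin{equation}\label{eq:dom}
(\sigma_r-\delta/2)^2>\wtd\sigma_{r+1}^2,
\end{equation}
where we used \eqref{eq:weyl}. Hence $\cR(\wtd X_1)$ is the trial space. Dually, $\cR(\wtd Y_1)$ is
the test space.
\end{proof}

\begin{remark}\label{rk:rank}
At the price of doubling $\epsilon$, the pair in (b) can be taken of low rank. Let $\Omega$ be the
orthogonal projector onto the span of $\cR(\wtd P^{1/2}\wtd Y_1)$ and the eigenvectors of $\wtd P$
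with eigenvalues above $\epsilon$. The matrix $\wtd P^{1/2}\Omega\wtd P^{1/2}$ lies below $\wtd P$, is
within $\epsilon$ of it, and agrees with it on $\cR(\wtd Y_1)$. Its rank exceeds the number of
eigenvalues of $P$ above $\epsilon$ by at most $r$. After the same change in $\wtd Q$,
\eqref{eq:inv} and \eqref{eq:dom} still hold.
\end{remark}

\subsection{Bounds on the coefficient matrices}
Substituting \eqref{eq:bases} into \eqref{eq:rom} produces the four matrices in \eqref{eq:phi} and two
more, whose norms are
\[
\psi_b:=\|R_\epsilon\Pi AX_1\|,\qquad \psi_c:=\|Y_1^{\T}A\Pi S_\epsilon\|.
\]
The Lyapunov equations relate these six numbers without reference to $\|A\|$.

\begin{lemma}\label{lm:couple}
We have
\begin{gather}
\psi_b+\psi_c\lesssim\phi_b+\phi_c\lesssim\sqrt{\phi_a},\qquad \phi_0\lesssim\epsilon^2,
\label{eq:couple}\\
\epsilon^2L\lesssim\|R_\epsilon AS_\epsilon\|\lesssim\phi_a+\epsilon^2. \label{eq:full}
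\end{gather}
These estimates hold for any positive definite $S_\epsilon$ and $R_\epsilon$ that satisfy
\eqref{eq:W1}.
\end{lemma}

\begin{proof}
Let $E=\Pi AX_1$ and $F=\Pi^{\T}A^{\T}Y_1$. Multiply the first equation in \eqref{eq:lyap} by $\Pi$
from the left and by $Y_1$ from the right. By \eqref{eq:Pi} and duality,
\begin{equation}\label{eq:off}
E\Sigma_1+\Pi PF+\Pi B\what B_1^{\T}=0,\qquad F\Sigma_1+\Pi^{\T}QE+\Pi^{\T}C\what C_1^{\T}=0.
\end{equation}
Let $\alpha=\|Q^{1/2}E\|$ and $\beta=\|P^{1/2}F\|$. By \eqref{eq:W1},
$\|Q^{1/2}\Pi B\|\lesssim\phi_b/\epsilon$ and $\|P^{1/2}\Pi^{\T}C\|\lesssim\phi_c/\epsilon$. Hence
\[
\sigma_r\alpha\le\sigma_{r+1}\beta+O(\phi_b/\epsilon),\qquad
\sigma_r\beta\le\sigma_{r+1}\alpha+O(\phi_c/\epsilon),
\]
and so $\epsilon(\alpha+\beta)\lesssim\phi_b+\phi_c$. Multiplying the two equations \eqref{eq:off} by
$R_\epsilon$ and $S_\epsilon$ gives $\psi_b\lesssim\epsilon\beta+\phi_b$ and
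$\psi_c\lesssim\epsilon\alpha+\phi_c$. This proves the first inequality in \eqref{eq:couple}.

Next, $\Pi BB^{\T}\Pi^{\T}=-(\Pi A\Pi)P-P(\Pi A\Pi)^{\T}$ by \eqref{eq:lyap} and \eqref{eq:Pi}, and thus
\begin{equation}\label{eq:phib}
\phi_b^2\le2\,\|R_\epsilon\Pi A\Pi PR_\epsilon\|.
\end{equation}
The right side is at most $2\phi_a\|S_\epsilon^{-1}P\|\,\|R_\epsilon\|\lesssim\phi_a$. The bound on
$\phi_c$ is dual, and $\phi_0\le\epsilon^2\|\Pi\|$.

The first inequality in \eqref{eq:full} follows from \eqref{eq:W1}. For the second, insert
$I=\Pi+X_1Y_1^{\T}$ on both sides of $A$ to get
\[
\|R_\epsilon AS_\epsilon\|\lesssim\phi_a+\epsilon(\psi_b+\psi_c)+\epsilon^2
\lesssim\phi_a+\epsilon\sqrt{\phi_a}+\epsilon^2\lesssim\phi_a+\epsilon^2.\qedhere
\]
\end{proof}

The exponent $3/4$ appears when \eqref{eq:W2} is used as well.

\begin{lemma}\label{lm:L}
We have $\phi_a\le L\epsilon$ and $\max\{\phi_b,\phi_c\}^2\le2\sqrt M\,L\,\epsilon^{3/2}$.
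\end{lemma}

\begin{proof}
Lemma~\ref{lm:basic}(d) and \eqref{eq:W2} give $\phi_a\le L\epsilon$ and
$\|R_\epsilon\Pi A\Pi P^{1/2}\|\le L\sqrt\epsilon$. Combine the latter with
$\|P^{1/2}R_\epsilon\|\le\sqrt M\,\epsilon$ in \eqref{eq:phib}.
\end{proof}

\subsection{Two-sided bounds for the transfer function}
The leading part of $H_{\df}$ consists of three terms, in which $G=G(s)$:
\begin{align*}
\Lambda_a(s)&=\what C_1^{\T}G\,W^{\T}R_\epsilon\Pi(A-sI)\Pi S_\epsilon Z\,G\what B_1,\\
\Lambda_b(s)&=\what C_1^{\T}G\,W^{\T}R_\epsilon\Pi\big(B+AX_1G\what B_1\big),\\
\Lambda_c(s)&=\big(C^{\T}+\what C_1^{\T}GY_1^{\T}A\big)\Pi S_\epsilon Z\,G\what B_1.
\end{align*}
Although $\Lambda_a$ is of second order in $(Z,W)$, it cannot be neglected, because $\|A\|$ is not
under control.

\begin{lemma}\label{lm:expand}
Let $\|Z\|,\|W\|\le\Theta$. If $\Phi$ is small, then the model \eqref{eq:rom} with the bases
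\eqref{eq:bases} is well defined and stable, and for $\re s\ge0$
\[
\|H_{\df}(s)\|\lesssim\frac{\Phi}{1+|s|},\qquad
H_{\df}(s)=\Lambda_a(s)+\Lambda_b(s)+\Lambda_c(s)+O(\Phi^2).
\]
\end{lemma}

\begin{proof}
The matrix $J=I+O(\Phi)$ is nonsingular, and
$sJ-\wtd Y_1^{\T}A\wtd X_1=sI-\what A_{11}-\Delta(s)$, where
\[
\Delta(s)=W^{\T}R_\epsilon\Pi AX_1+Y_1^{\T}A\Pi S_\epsilon Z+W^{\T}R_\epsilon\Pi(A-sI)\Pi S_\epsilon Z.
\]
By \eqref{eq:couple}, $\|\Delta(s)\|\lesssim(1+|s|)\Phi$. So $G\Delta=O(\Phi)$ for $\re s\ge0$, by
Lemma~\ref{lm:basic}(b). For small $\Phi$, the inverse $\wtd G:=(sJ-\wtd Y_1^{\T}A\wtd X_1)^{-1}$
therefore exists for all $\re s\ge0$, which proves stability, and
\[
\wtd G=G+G\Delta G+O\big(\Phi^2/(1+|s|)\big).
\]
Substitute this into
\[
\wtd H_{\BT}=\big(\what C_1^{\T}+C^{\T}\Pi S_\epsilon Z\big)\,\wtd G\,
\big(\what B_1+W^{\T}R_\epsilon\Pi B\big),
\]
where the corrections to $\what C_1^{\T}$ and $\what B_1$ are $O(\Phi)$. The terms containing exactly
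one of these corrections or one factor $\Delta$ add up to $\Lambda_a+\Lambda_b+\Lambda_c$, and each is
$O(\Phi/(1+|s|))$. Apart from $H_{\BT}$, all other terms are $O(\Phi^2/(1+|s|))$.
\end{proof}

\begin{theorem}\label{thm:two}
Under Setup \eqref{eq:setup}, there are constants $0<c_0\le1\le c_1$, depending on $M$ alone, such
that the following statements hold for $\epsilon\le c_0$.
\begin{enumerate}
\item[\rm(a)] If $\phi_a\le c_0$, then $\epsilon$ is safe and
\[
c_1^{-1}\Phi\le\scrE(\epsilon)\le c_1\Phi.
\]
\item[\rm(b)] If $\phi_a\ge c_1$, then for some admissible pair, $\wtd A_{11}$ has an eigenvalue with
real part at least $\phi_a/c_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $\Phi\lesssim\sqrt{c_0}$ by \eqref{eq:couple}, so $\Phi$ is small if $c_0$ is. Safety
and the upper bound follow from Theorem~\ref{thm:spaces}(a) and Lemma~\ref{lm:expand}.

For the lower bound we evaluate $H_{\df}$ at a single point $s_0=t(1+\iota)$. Take unit vectors
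$f,g\in\bbR^r$ with $\|\what C_1^{\T}f\|=\|\what C_1\|$ and $\|g^{\T}\what B_1\|=\|\what B_1\|$.
By Lemma~\ref{lm:basic} and \eqref{eq:couple}, we can fix $t\ge1$, depending on $M$ alone, so large
that $G_0:=G(s_0)$ satisfies
\begin{equation}\label{eq:t}
\|\what A_{11}G_0\|\le\tfrac12,\qquad
\psi_b\|G_0\what B_1\|+\psi_c\|\what C_1^{\T}G_0\|\le\tfrac12(\phi_b+\phi_c).
\end{equation}
As $s_0G_0=I+\what A_{11}G_0$, the first inequality and Lemma~\ref{lm:basic}(c) give
\[
\gamma:=\theta\min\big\{\|\what C_1^{\T}G_0f\|,\ \|g^{\T}G_0\what B_1\|\big\}
\ge\frac{\theta\min\{\|\what C_1\|,\|\what B_1\|\}}{2|s_0|}\gtrsim1.
\]
Now let $W=\theta wf^{\T}$ and $Z=\theta zg^{\T}$, where $w$ and $z$ range over the closed unit ball
of $\bbR^n$. Each of $\Lambda_a,\Lambda_b,\Lambda_c$ is then a column times a row. Consequently
\[
\max_w\|\Lambda_b(s_0)\|\ge\gamma\big(\phi_b-\psi_b\|G_0\what B_1\|\big),\qquad
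\max_z\|\Lambda_c(s_0)\|\ge\gamma\big(\phi_c-\psi_c\|\what C_1^{\T}G_0\|\big),
\]
and by \eqref{eq:t} the two maxima add up to at least $\gamma(\phi_b+\phi_c)/2$. With the real numbers
\begin{equation}\label{eq:xieta}
\xi=w^{\T}R_\epsilon\Pi A\Pi S_\epsilon z,\qquad \eta=w^{\T}R_\epsilon\Pi S_\epsilon z,
\end{equation}
we also have $\|\Lambda_a(s_0)\|\ge\gamma^2|\xi-s_0\eta|$ and
\[
|\xi-s_0\eta|^2=(\xi-t\eta)^2+t^2\eta^2\ge\max\{\xi^2/2,\ \eta^2\}.
\]
So $\max_{w,z}\|\Lambda_a(s_0)\|\gtrsim\phi_a+\phi_0$.

Let $d$ be the supremum of $\|H_{\df}(s_0)\|$ over all admissible pairs. By
Theorem~\ref{thm:spaces}(b), each of the choices $(w,0)$, $(0,z)$, and $(w,z)$ comes from an
admissible pair. By Lemma~\ref{lm:expand}, the norms of $\Lambda_b(s_0)$, $\Lambda_c(s_0)$, and
$(\Lambda_a+\Lambda_b+\Lambda_c)(s_0)$ are therefore at most $d+O(\Phi^2)$. Altogether
$\Phi\lesssim d+\Phi^2$. Since $\Phi$ is small,
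\begin{equation}\label{eq:point}
\Phi\lesssim d\le\scrE(\epsilon).
\end{equation}

For (b), choose unit vectors $w,z$ with $\xi=\phi_a$ in \eqref{eq:xieta}, and apply
Theorem~\ref{thm:spaces}(b) to $W=\theta we_1^{\T}$ and $Z=\theta ze_1^{\T}$. Then
$J=I+\theta^2\eta\,e_1e_1^{\T}$, where $|\eta|\le\phi_0\le1/2$ for small $\epsilon$. By
\eqref{eq:rom} and \eqref{eq:couple},
\[
\wtd A_{11}=\lambda e_1e_1^{\T}+O\big(1+\sqrt{\phi_a}\big),\qquad
\lambda=\frac{\theta^2\phi_a}{1+\theta^2\eta}\ge\tfrac23\theta^2\phi_a .
\]
For large $\phi_a$ the remainder has norm at most $\lambda/3$. Scale it by a factor growing from $0$
to $1$. By the Bauer--Fike theorem \cite{stsu}, the eigenvalues stay in the two disjoint disks of
radius $\lambda/3$ about $0$ and $\lambda$. By continuity, $\wtd A_{11}$ has an eigenvalue in the
second disk.
\end{proof}

By \eqref{eq:SR}, $\phi_a/\epsilon$ is a nondecreasing function of $\epsilon$. The tolerances
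$\epsilon\le c_0$ covered by neither (a) nor (b) thus lie within a factor $c_1/c_0$ of each other.

\begin{remark}\label{rk:norms}
Item (a) also holds for the two norms used in \cite{zhli}, with constants that depend on $M$ and $r$.
Indeed, $H_{\df}$ is strictly proper of order at most $2r$, so
$\|H_{\df}\|_{\rm H}\le\|H_{\df}\|_{\cH_\infty}\le4r\|H_{\df}\|_{\rm H}$ \cite{glov}. Since
$H_{\df}(s)$ has rank at most $2r$, Lemma~\ref{lm:expand} gives
$\|H_{\df}\|_{\cH_2}\lesssim\sqrt r\,\Phi$. The matching lower bound follows from \eqref{eq:point} and
$\|H_{\df}(s_0)\|\le\|H_{\df}\|_{\cH_2}/\sqrt{2t}$.
\end{remark}

\subsection{Bounds that are uniform over a family of systems}
We now eliminate $S_\epsilon$ and $R_\epsilon$ in favor of $L$.

\begin{theorem}\label{thm:L}
Under Setup \eqref{eq:setup}, there are positive constants $c_2$ and $c_3$, depending on $M$ alone,
such that the following statements hold.
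\begin{enumerate}
\item[\rm(a)] If $L\epsilon\le c_2$, then $\epsilon$ is safe and
\begin{equation}\label{eq:main}
\scrE(\epsilon)\le c_3\Big(L\epsilon+\min\big\{L^{1/2}\epsilon^{3/4},\ (\|B\|+\|C\|)\,\epsilon\big\}\Big).
\end{equation}
In particular, every admissible pair satisfies
\[
\|H-\wtd H_{\BT}\|_{\cH_\infty}\le2\sum_{j>r}\sigma_j+c_3\big(L^{1/2}\epsilon^{3/4}+L\epsilon\big).
\]
\item[\rm(b)] If $\epsilon\le c_2$ and $L\epsilon^2\ge c_3$, then some admissible pair has an unstable
$\wtd A_{11}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we have $\phi_a\le L\epsilon$ by Lemma~\ref{lm:L} and $\epsilon\lesssim L\epsilon$ by
Lemma~\ref{lm:basic}(d). So Theorem~\ref{thm:two}(a) applies if $c_2$ is small. Moreover,
$\phi_0\lesssim\epsilon^2\lesssim L\epsilon$. We have $\phi_b+\phi_c\lesssim L^{1/2}\epsilon^{3/4}$ by
Lemma~\ref{lm:L}, and $\phi_b+\phi_c\lesssim(\|B\|+\|C\|)\epsilon$ by \eqref{eq:W1}. This proves
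\eqref{eq:main}, and \eqref{eq:tail} gives the last claim. For (b), \eqref{eq:full} shows that
$\phi_a\ge c_1$ if $c_3$ is large, and Theorem~\ref{thm:two}(b) applies.
\end{proof}

\begin{theorem}\label{thm:family}
Let $\scrF$ be a family of systems, each with a reduced order, that satisfy Setup \eqref{eq:setup}
with a common $M$. Let $\scrE_{\scrF}(\epsilon)=\sup_{\scrF}\scrE(\epsilon)$. The following statements
are equivalent:
\begin{enumerate}
\item[\rm(i)] some tolerance $\epsilon>0$ is safe for all systems in $\scrF$;
\item[\rm(ii)] $\scrE_{\scrF}(\epsilon)\to0$ as $\epsilon\to0$;
\item[\rm(iii)] $\limsup_{\epsilon\to0}\epsilon^{-3/4}\scrE_{\scrF}(\epsilon)<\infty$;
\item[\rm(iv)] $\sup_{\scrF}L<\infty$.
\end{enumerate}
Furthermore, $\limsup_{\epsilon\to0}\epsilon^{-1}\scrE_{\scrF}(\epsilon)<\infty$ if and only if
$\sup_{\scrF}(L+\|B\|+\|C\|)<\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:L}(a) gives (iv)$\Rightarrow$(iii), and (iii)$\Rightarrow$(ii)$\Rightarrow$(i) by
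the definitions. Any tolerance below a safe one is safe. So in (i) we may take $\epsilon\le c_2$, and
then $L<c_3/\epsilon^2$ throughout $\scrF$ by Theorem~\ref{thm:L}(b).

In the last statement, sufficiency follows from \eqref{eq:main}. Conversely, suppose the upper limit
is $\kappa<\infty$. Then (ii) holds, and hence (iv). For each fixed system, $R_\epsilon/\epsilon\to I$
and $\phi_a\to0$ as $\epsilon\to0$. By Theorem~\ref{thm:two}(a),
$\|\Pi B\|=\lim_{\epsilon\to0}\phi_b/\epsilon\le c_1\kappa$. Thus $B=\Pi B+X_1\what B_1$ is bounded
over $\scrF$, and so is $C$ by duality.
\end{proof}

The matrix counterpart of the hypothesis of Reis \cite{reis} is that $\|AP^{1/2}\|$, $\|B\|$, and
$\|C\|$ are bounded. It falls under the linear case of Theorem~\ref{thm:family}. In general, by
\eqref{eq:rolloff}, the rate $\epsilon^{3/4}$ needs nothing beyond a common $M$ and uniform decay of
the frequency responses like $1/|\omega|$.

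Such a criterion in terms of transfer functions is possible only because the Gramians are
approximated from below.

\begin{theorem}\label{thm:above}
Under Setup \eqref{eq:setup}, there are positive constants $c_4$ and $c_5$, depending on $M$ alone,
with the following property. If $\epsilon\le c_4$ and $\|A\|\epsilon^2\ge c_5$, then some pair with
\[
P\preceq\wtd P\preceq P+\epsilon I,\qquad Q\preceq\wtd Q\preceq Q+\epsilon I
\]
has $\wtd\sigma_r>\wtd\sigma_{r+1}$ and an unstable $\wtd A_{11}$.
\end{theorem}

\begin{proof}
Replace $S_\epsilon$ and $R_\epsilon$ by $\epsilon I$ in \eqref{eq:phi} and \eqref{eq:bases}. Then
\eqref{eq:W1} still holds, and so does Lemma~\ref{lm:couple}. By \eqref{eq:full}, $\phi_a$ is large if
$c_5$ is. In \eqref{eq:N}, replace $\theta\epsilon$ by $-\theta\epsilon$. The estimates on $D$ and $N$
used only \eqref{eq:W1}, and they now give $0\preceq\wtd P-P\preceq S_\epsilon^2/\epsilon=\epsilon I$.
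The identities \eqref{eq:inv} are unchanged. Weyl's inequalities give
$\wtd\sigma_{r+1}^2\le\sigma_{r+1}^2+3M\epsilon$, so \eqref{eq:dom} holds for small $\epsilon$.
Hence every $(Z,W)$ with $\|Z\|,\|W\|\le\theta$ is attained by a pair of the stated kind. The proof of
Theorem~\ref{thm:two}(b) uses only this fact and Lemma~\ref{lm:couple}.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}
\subsection{Dropping small eigenvalues}
Zhang and Li \cite[Section~3]{zhli} point out that keeping the dominant components of the two
Gramians separately might not suffice. The next two examples show that this simple procedure already
realizes the worst case. In both, $\wtd P$ and $\wtd Q$ result from setting to zero all eigenvalues
that do not exceed $\epsilon$.

Let $n=2$ and $r=1$. Given positive definite $P$ and $Q$ with $\sigma_1>\sigma_2$, take $X_i,Y_i$ as
in \eqref{eq:bal}. For $(b_1,b_2)=(1,b)$ with $b>0$, define a system through the usual balanced form
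of a symmetric system,
\[
Y_i^{\T}AX_j=-\frac{b_ib_j}{\sigma_i+\sigma_j},\qquad Y_i^{\T}B=X_i^{\T}C=b_i .
\]
The first matrix is negative definite, so $A$ is stable, and the Gramians are $P$ and $Q$. The number
$L$ is the norm of the positive definite matrix with entries
$\sqrt{\sigma_i\sigma_j}\,b_ib_j/(\sigma_i+\sigma_j)$, and is at most its trace. Thus
\[
L\le\frac{1+b^2}2,\qquad H_{\BT}(s)=\frac1{s+1/(2\sigma_1)}.
\]
For small $\epsilon$, the trial and test spaces are spanned by vectors $x=X_1+zX_2$ and $y=Y_1+wY_2$,
by Theorem~\ref{thm:spaces}(a). Then
\begin{equation}\label{eq:two}
\wtd H_{\BT}(s)=\frac{(1+bz)(1+bw)}
{(1+wz)s+\dfrac1{2\sigma_1}+\dfrac{b(w+z)}{\sigma_1+\sigma_2}+\dfrac{b^2wz}{2\sigma_2}} .
\end{equation}
To find $w$ and $z$ we use the following consequence of \eqref{eq:bal}, in which $\chi$ is strictly
decreasing on $[0,\infty)$:
\begin{equation}\label{eq:chi}
\frac{y^{\T}Py}{y^{\T}Q^{-1}y}=\chi(w^2),\qquad \frac{x^{\T}Qx}{x^{\T}P^{-1}x}=\chi(z^2),\qquad
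\chi(t):=\frac{\sigma_1+\sigma_2t}{\sigma_1^{-1}+\sigma_2^{-1}t}.
\end{equation}

\begin{example}[The exponent $3/4$]\label{ex:rate}
Let $b=1$ and
\[
P=\wtd P=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad Q=\diag(1,\epsilon),\qquad \wtd Q=\diag(1,0).
\]
From $\tr(PQ)=1+2\epsilon$ and $\det(PQ)=\epsilon$ we get $\sigma_1^2=1+\epsilon+O(\epsilon^2)$ and
$\sigma_2^2=\epsilon+O(\epsilon^2)$. So $L\le1$, and $M=3$ works for small $\epsilon$. Here $y$ is a
multiple of $e_1$, and $x$ is a multiple of $Py$. Hence $\chi(w^2)=1$, and
\[
w^2=\frac{\sigma_1-\sigma_1^{-1}}{\sigma_2^{-1}-\sigma_2}=\epsilon^{3/2}\big(1+O(\epsilon)\big),
\qquad z=\frac{\sigma_2}{\sigma_1}\,w=O(\epsilon^{5/4}).
\]
By \eqref{eq:two}, $H_{\df}(s)=w\,(s-\frac12)/(s+\frac12)^2+O(\epsilon)$ for $\re s\ge0$. Therefore
\[
\|H_{\df}\|_{\cH_\infty}=2\,\epsilon^{3/4}+O(\epsilon).
\]
\end{example}

\begin{example}[The condition on $L\epsilon$]\label{ex:unstable}
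Let $b^2=2/\epsilon$ and $v=(1,1)^{\T}/\sqrt2$, and let
\[
P=vv^{\T}+\epsilon(I-vv^{\T}),\qquad \wtd P=vv^{\T},\qquad Q=\diag(1,\epsilon),\qquad
\wtd Q=\diag(1,0).
\]
From $\tr(PQ)=(1+\epsilon)^2/2$ and $\sigma_1\sigma_2=\epsilon$ we get $\sigma_1\to1/\sqrt2$ and
$\sigma_2/\epsilon\to\sqrt2$ as $\epsilon\to0$. So $L\epsilon\le2$, and $M=2$ works for small
$\epsilon$. Here $x$ and $y$ are multiples of $v$ and $e_1$. Both quotients in \eqref{eq:chi} equal
$(1+\epsilon)/2$, whence $w^2=z^2$. The identity $y^{\T}Q^{-1}P^{-1}x=y^{\T}x$ reads
$\sigma_1^{-2}+wz\,\sigma_2^{-2}=1+wz$. It shows that $wz/\epsilon^2\to-2$, and so $z=-w$. By
\eqref{eq:two}, with convergence of the coefficients,
\[
H_{\BT}(s)\to\frac1{s+1/\sqrt2},\qquad \wtd H_{\BT}(s)\to\frac1{s-1/\sqrt2}.
\]
Thus only the constant can be improved in the hypothesis $L\epsilon\le c_2$ of
Theorem~\ref{thm:L}(a).
\end{example}

\subsection{Two families of discretizations}
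Both sides of the dichotomy in Theorem~\ref{thm:family} occur in standard models. The first is the
delayed lag $e^{-s}/(s+1)$, with the delay replaced by its Laguerre approximation.

\begin{theorem}\label{thm:delay}
Let $r=1$, and let $\scrE_k$ be the worst-case error of a minimal realization with $P=I$ of
\[
H_k(s)=\left(\frac{2k-s}{2k+s}\right)^{k}\frac1{s+1}.
\]
These systems have $L\le1$ and, for all sufficiently large $k$, a common $M$. There are absolute
constants $c,c'>0$ such that, for every sufficiently small $\epsilon$,
\[
c\,\epsilon^{3/4}\le\liminf_{k\to\infty}\scrE_k(\epsilon)
\le\limsup_{k\to\infty}\scrE_k(\epsilon)\le c'\epsilon^{3/4}.
\]
\end{theorem}

Here $\|A\|\ge2k$. By Theorem~\ref{thm:above}, no fixed tolerance would guarantee stability for this
family if the Gramians were approximated from above.

The second model is the heat equation on the unit interval. One end is kept at temperature zero. At
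the other end, the heat flux is the input and the temperature is the output. Its first $n$ modes give
\begin{equation}\label{eq:heat}
A=-\diag(\lambda_1,\dots,\lambda_n),\qquad B=C=\sqrt2\,(1,\dots,1)^{\T},\qquad
\lambda_j=\big(j-\tfrac12\big)^2\pi^2.
\end{equation}

\begin{theorem}\label{thm:heat}
For $r=1$ and $n\ge2$, the systems \eqref{eq:heat} satisfy Setup \eqref{eq:setup} with $M=10$. There
are absolute constants $c,c'>0$ such that $\epsilon$ is safe if $\epsilon\le c/n$, while some
admissible pair has an unstable $\wtd A_{11}$ if $c'/n\le\epsilon\le c$.
\end{theorem}

The two theorems are proved in Appendices~\ref{app:delay} and~\ref{app:heat}.

\section{Concluding Remarks}\label{sec:concl}
Under Setup \eqref{eq:setup} and for small tolerances, we have determined up to constant factors when
Gramians approximated from below can destabilize balanced truncation, and how large the error can be
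before that happens. Over a family with a common $M$, the deciding quantity is the Hankel norm of
$sH(s)$. Stability at one fixed tolerance already forces convergence at the rate $\epsilon^{3/4}$, and
no better rate holds in general.

The lower bounds concern the worst admissible pair. They show what a stopping criterion of the form
\eqref{eq:adm} can guarantee, and a particular solver such as ADI may do better. Our constants have
not been optimized, and they grow as the gap $\delta$ shrinks. Finally, all results are stated for
matrices, uniformly in their size. We have not treated operator Gramians directly.

\clearpage
\noindent{\Large\bf Appendix}
\appendix

\section{Calculations for the delay system}\label{app:delay}
\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Let $H(s)=e^{-s}/(s+1)$. Its impulse response is $h(t)=e^{1-t}$ for $t>1$ and $h(t)=0$ otherwise. Its
Hankel operator
\[
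(\Gamma f)(t)=\int_0^\infty h(t+t')f(t')\,dt'
\]
is compact and self-adjoint on $L^2(0,\infty)$, whose norm and inner product we denote by $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$. Define $h_k$ and $\Gamma_k$ from $H_k$ in the same way. On the
imaginary axis, $|H_k(s)|=|H(s)|=1/|s+1|$, and $H_k\to H$ locally uniformly. So $H_k\to H$ in
$\cH_\infty$ and in $\cH_2$, and hence $\Gamma_k\to\Gamma$ in the operator norm and $h_k\to h$ in
$L^2$. Also $L\le1$ by \eqref{eq:rolloff}, and $\|Q\|=\sigma_1^2\le1$.

For the $k$th system, define $\cO:\bbR^n\to L^2(0,\infty)$ by $(\cO x)(t)=C^{\T}e^{At}x$. Then
\[
\cO^*\cO=Q,\qquad \cO\cO^*=\cO P\cO^*=\Gamma_k^2,\qquad \cO B=h_k.
\]
The function $u_k=\sigma_1^{-1/2}\cO X_1$ is a unit eigenfunction of $\Gamma_k^2$ for the eigenvalue
$\sigma_1^2$, and $\langle h_k,u_k\rangle=\sigma_1^{1/2}\what B_1$. Therefore
\[
\what A_{11}=-\frac{\what B_1^2}{2\sigma_1}=-\frac{\langle h_k,u_k\rangle^2}{2\sigma_1^2}.
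\]
The kernel of $\Gamma^2$ is strictly positive. By the Perron--Frobenius theorem for such operators
\cite[Theorem~XIII.43]{resi}, its largest eigenvalue is simple and has a positive unit eigenfunction
$u$. Consequently the gaps $\sigma_1-\sigma_2$ have a positive limit, $u_k\to u$ up to sign, and
$\what A_{11}$ has a negative limit. So there is a common $M$ for large $k$, and
Theorem~\ref{thm:L}(a) gives the upper bound.

For the lower bound, note that
\[
\|R_\epsilon B\|^2=\epsilon^2B^{\T}Q(Q+\epsilon I)^{-1}B
=\epsilon^2\big\langle h_k,(\Gamma_k^2+\epsilon I)^{-1}h_k\big\rangle.
\]
By the Cauchy--Schwarz inequality, every nonzero $f\in L^2(0,\infty)$ satisfies
\[
\lim_{k\to\infty}\|R_\epsilon B\|^2=\epsilon^2\big\langle h,(\Gamma^2+\epsilon I)^{-1}h\big\rangle
\ge\frac{\epsilon^2\langle h,f\rangle^2}{\|\Gamma f\|^2+\epsilon\|f\|^2}.
\]
Put $\tau=\sqrt\epsilon$, and let $f(t)=e^{t-1}\sign(t-1)$ for $|t-1|<\tau$ and $f(t)=0$ otherwise.
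Then $(\Gamma f)(t)=e^{-t}\max\{\tau-t,0\}$, and
\[
\langle h,f\rangle=\tau,\qquad \|\Gamma f\|^2\le\tau^3/3,\qquad \|f\|^2=\sinh2\tau\le4\tau.
\]
The limit is thus at least $\epsilon^{3/2}/5$. Since
$\phi_b\ge\|R_\epsilon B\|-\|R_\epsilon X_1\what B_1\|=\|R_\epsilon B\|-O(\epsilon)$ and
$\phi_a\le\epsilon$, Theorem~\ref{thm:two}(a) gives the lower bound.
\end{proof}

\section{Calculations for the heat equation}\label{app:heat}
\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Both Gramians equal the matrix $P$ with entries $2/(\lambda_i+\lambda_j)$, and the $\sigma_j$ are its
eigenvalues. We have $\sum_{j\ge1}1/\lambda_j=1/2$ and $1/\lambda_1>0.4$. Hence $0.4<\sigma_1<0.5$ and
$\sigma_2<0.1$. The vector $x=X_1=Y_1$ is a unit eigenvector of $P$. Let $\nu=\sum_j|x_j|$. From
$Px=\sigma_1x$ we get $|x_j|\le2\nu/(\sigma_1\lambda_j)$. Summing over $j\ge2$ gives
$\nu\le1+\nu/2$, so $\nu\le2$. Therefore
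\[
\lambda_1\le-x^{\T}Ax=-\what A_{11}=\frac{\what B_1^2}{2\sigma_1}\le\frac{\nu^2}{\sigma_1}\le10,
\]
and $M=10$ works. As $-P^{1/2}AP^{1/2}$ is positive definite, $L\le-\tr(AP)=n$. The first claim
follows from Theorem~\ref{thm:L}(a).

For the second claim, let $a=\lambda_n$, which is at least $4n^2$, and let
\[
v=\sqrt{2a}\,(aI-A)^{-1}B=\int_0^\infty e^{At}B\,\sqrt{2a}\,e^{-at}\,dt .
\]
By the Cauchy--Schwarz inequality, $vv^{\T}\preceq P$, that is, $v^{\T}P^{-1}v\le1$. The entries
$v_j=2\sqrt a/(a+\lambda_j)$ satisfy $1/a\le v_j^2\le4/a$. Hence
\[
\|v\|^2\le\frac1n,\qquad
-v^{\T}Av\ge\sum_{j=1}^n\frac{\lambda_j}{\lambda_n}=\frac{n(2n+1)}{3(2n-1)}\ge\frac n3 .
\]
If $\epsilon\ge1/n$, then
$\|S_\epsilon^{-1}v\|^2=\epsilon^{-1}v^{\T}P^{-1}v+\epsilon^{-2}\|v\|^2\le2/\epsilon$. Since
$R_\epsilon=S_\epsilon$, it follows that
\[
\|R_\epsilon AS_\epsilon\|\ge\frac{|v^{\T}Av|}{\|S_\epsilon^{-1}v\|^2}\ge\frac{n\epsilon}6 .
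\]
By \eqref{eq:full}, $\phi_a\ge c_1$ once $n\epsilon$ is large, and Theorem~\ref{thm:two}(b) applies.
\end{proof}

\end{document}
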